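\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\mcs}{\mathcal S}
\newcommand{\mca}{\mathcal A}
\newcommand{\mcg}{\mathcal G}
\newcommand{\mE}{\mathbb E}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\bad}{\mathsf{bad}}
\newcommand{\good}{\mathsf{good}}

\title{Robust Reinforcement Learning with an Unknown Contamination Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robust Q-learning algorithm of \citet{wz21} takes the radius $R$ of its contamination set as an input. We determine, up to universal constants, what is lost if $R$ is never disclosed. The regret of a policy at $R$ is its worst-case discounted cost under $R$-contamination minus that of the optimal robust policy for $R$. Let $H=1/(1-\gamma)$ and $L_R=1/(1-\gamma+\gamma R)$. For each $B\in[\sqrt H,H]$, we construct one policy whose regret is $\mathcal O(B+HL_R/B)$ at all radii simultaneously. The bound has no logarithmic factor and does not depend on the numbers of states and actions. A two-state example shows that this family cannot be improved: every attainable guarantee is at least a constant times one of its members, capped at $H$, on all of $[0,1/2]$ except an interval of length $1/B$. In particular, for $R_0\le1/2$, the price of knowing only that $R\ge R_0$ is $\Theta(\sqrt{HL_{R_0}})$. For Markov policies, which include every output of robust Q-learning, it is $\Theta(H)$.
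\end{abstract}

\section{Introduction}

A robust Markov decision process (MDP) protects a policy against all transition kernels near a nominal one \citep{iyengar,nilim}. \citet{wz21} showed that such a policy can be learned online and without a model under $R$-contamination, where nature may take over each transition with probability $R$. In their work the nominal kernel is unknown, but $R$ is given. Training data cannot supply $R$, because it describes the environment in which the policy will later be used.

The obvious remedy is to train for the largest plausible radius. This can waste a constant fraction of the effective horizon $H$. Alternatively, the policy could adjust its radius while it runs. But nature need not use its full power, so its behavior only ever gives lower bounds on $R$. It can imitate a weak adversary for a long time and then change. Moreover, cautious actions may reveal nothing, and all adjustment has to happen within one discounted trajectory.

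We ask how far the guarantee of \citet{wz21} extends to an unknown radius. The results are as follows.
\begin{itemize}
\item We construct a two-state MDP in which every policy, even one that knows the nominal kernel, must trade regret at one radius against regret at larger radii (Theorem~\ref{thm:lower}). Markov policies lose $\Omega(H)$, and controllers with $K$ memory states lose $\Omega(H/K)$.
\item We design a policy with regret $\mathcal O(B+HL_R/B)$ at every $R\in[0,1]$ (Theorem~\ref{thm:upper}). It needs only Q-tables produced by robust Q-learning and the costs that it incurs. The guarantee holds against a fully adaptive nature.
\item We show that the two bounds match. They give the minimax regret over an interval of candidate radii (Theorem~\ref{thm:interval}) and the frontier of attainable guarantees (Theorem~\ref{thm:frontier}). For example, regret $\mathcal O(\sqrt H)$ on $[1/2,1]$ is attainable, but it forces worst-case regret $\Omega(H)$ at each $R\le H^{-1/2}$.
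\end{itemize}

\subsection{Related Work}

\textbf{Robust RL with a Known Radius.} Later work treats other uncertainty sets and obtains sharper sample complexities, with a generative model \citep{shi} or from one trajectory \citep{mandal,jiao}. These results also fix the radius in advance. Our lower bounds hold when the nominal kernel is known, so better training cannot avoid them.

\textbf{Adapting the Level of Robustness.} The closest earlier work is that of \citet{lim}. There, an unknown subset of the state-action pairs is adversarial within known uncertainty sets. Their algorithm starts optimistically and reclassifies a pair when a statistical check fails. Its regret against the minimax value is of order $\sqrt T$ in $T$ steps, up to logarithms and factors that grow with the MDP. We borrow the idea of optimism corrected by tests. Here, however, the size of the sets is unknown and ranges over a continuum. \citet{ajay} train meta-policies for several radii and select among them across episodes by a bandit method. \citet{engelen} study policy portfolios, with the optimal policy of the realized model as the benchmark. Exploiting an opponent that turns out to be restricted is also the theme of opportunistic approachability \citep{bernstein}. We know of no earlier matching bounds for an unknown radius in a robust MDP.

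\textbf{Price of Adaptation in Bandits.} Frontiers of incomparable regret guarantees are known for bandits \citep{lattimore,hadiji,marinov}. Our lower bound uses a two-point argument with one uninformative action, as in \citet{bubeck}. Its finite-memory part follows the approach of \citet{leighton}. Our policy searches for a threshold from coarse to fine, in the spirit of \citet{kleinberg}. The additional difficulties here are that feedback is noisy, that nature can withhold it, and that the required precision depends on the unknown radius.

\section{Preliminaries}

\textbf{Markov Decision Process.} The state space $\mcs$ and action space $\mca$ are finite. The costs $c(s,a)$ lie in $[0,1]$, and $p^a_s$ is the nominal law of the next state. We fix $\gamma\in[1/2,1)$ and put $H=1/(1-\gamma)$. A policy may be randomized and may depend on the whole history. It is \emph{Markov} if its action law depends only on the time and the current state. A \emph{$K$-state controller} has a memory in $\{1,\dots,K\}$ with a fixed initial value. It draws its action from the state and the memory, and its next memory from the memory and the observed transition, by time-independent random rules.

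\textbf{Robust Markov Decision Process.} For $R\in[0,1]$, the contamination set is
\[
\mathcal P^a_s(R)=\{(1-R)p^a_s+Rq:\ q\text{ is a distribution on }\mcs\}.
\]
These sets grow with $R$. A \emph{nature of radius $R$} sees the history and the current action, and then chooses the law of the next state from $\mathcal P^{a_t}_{s_t}(R)$. Let $V^\pi_R(s)$ be the supremum over such natures of $\mE\sum_{t\ge0}\gamma^tc_t$, where $c_t=c(s_t,a_t)$ and $s_0=s$. The optimal value $V^*_R=\inf_\pi V^\pi_R$ is the unique solution of
\begin{equation}\label{eq:bellman}
V^*_R(s)=\min_aQ^*_R(s,a),\qquad Q^*_R(s,a)=c(s,a)+\gamma(1-R)(p^a_s)^\top V^*_R+\gamma R\max V^*_R,
\end{equation}
and a stationary greedy policy $\pi^*_R$ attains it \citep{iyengar,nilim}. Our lower bounds use only fixed kernels. All results therefore also hold if nature must commit to a sequence of kernels, as in \citet{wz21}.

\section{R-Contamination Model with an Unknown Radius}

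The \emph{regret} of a policy at radius $R$ is
\[
\Reg_\pi(R)=\max_s\,\bigl(V^\pi_R(s)-V^*_R(s)\bigr)\in[0,H].
\]
We want one policy that makes this small for many radii. Write $\spn(V)=\max V-\min V$ and
\[
\beta_R=\gamma(1-R),\qquad L_R=\frac1{1-\beta_R}\in[1,H].
\]
The following facts are not new. Related identities appear in \citet{wz22} and \citet{rathnam}.

\begin{lemma}\label{lem:basic}
(1) Let $W$ be the optimal value function of the nominal MDP with discount factor $\beta_R$. Then $V^*_R$ and $Q^*_R$ are obtained by adding $\gamma RH\max W$ to $W$ and to its action-value function. In particular, $\spn(V^*_R)\le L_R$ and $\max V^*_R=H(1-\beta_R)\max W$.

(2) If $R\le R'$, then $V^*_R\le V^*_{R'}\le V^*_R+\gamma(R'-R)H\spn(V^*_{R'})$.
\end{lemma}

\section{Lower Bound: A Two-State Example}\label{sec:lower}

A machine is either $\good$ or $\bad$. When it is good, both actions cost $0$, and it turns bad with probability $\eta$. When it is bad, the agent can \emph{repair} or \emph{wait}. Repairing costs $1$ and succeeds with probability $\eta$. Waiting costs $\bar c<1$ and leaves the machine bad.

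Nature uses its power to break the machine, so repairing pays only if the radius is small. An agent that waits learns nothing about the radius. An agent that repairs learns slowly, because with $\eta$ of order $1/L_R$ a breakdown is seen only about once in $L_R$ steps.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $c_0=1/60000$, $R_0\in[0,1/2]$ and $d\in(0,1/8]$. There is an MDP with two states and two actions in which the following hold for every radius $R\ge R_0+d/(\gamma L_{R_0})$.

(1) Every policy $\pi$ satisfies
\[
\Reg_\pi(R_0)\ge c_0\,dH\qquad\text{or}\qquad \Reg_\pi(R)\ge c_0\min\{dH,\ L_{R_0}/d\}.
\]

(2) If $\pi$ is Markov, or is a $K$-state controller with $d\le1/(50K)$, then
\[
\max\{\Reg_\pi(R_0),\Reg_\pi(R)\}\ge c_0\,dH.
\]
\end{theorem}

The bound at $R$ involves $L_{R_0}$, which may be much larger than $L_R$. A strong nature gains this by imitating a weak one.

\section{Upper Bound: A Radius-Free Robust Policy}

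Fix $B\in[\sqrt H,H]$ and let $\mcg=\{j/\lceil B\rceil:0\le j\le\lceil B\rceil\}$. The policy is given tables $Q_r$ with
\begin{equation}\label{eq:tables}
\|Q_r-Q^*_r\|_\infty\le\epsilon:=B/H\qquad\text{for all }r\in\mcg.
\end{equation}
Let $\pi_r$ be greedy for $Q_r$, and put
\[
g(r)=(1-\gamma)\max_s\min_aQ_r(s,a)+3\epsilon.
\]
If the true radius is at most $r$, the long-run cost per step of $\pi_r$ is at most $g(r)$. A persistent excess over $g(r)$ is therefore evidence that the radius exceeds $r$.

\subsection{Algorithm Development}

The policy searches for the cost level $g(R)$. Its target precision at radius $r$ is
\[
y(r)=\frac BH+\frac{L_r}B .
\]
Let $I$ be the least nonnegative integer with $4^IB\ge H$. The search has epochs $i=I,I-1,\dots,0$, with parameters
\[
z_i(r)=\min\{1,4^iy(r)\},\qquad \zeta_i=\min\{1,4^iB/H\},\qquad x_i=2^{1-i}B.
\]
We also set $n_i=\lceil32\cdot8^{-i}H\rceil$ for $i\ge1$, and $n_0=\infty$. For a level $\lambda\ge0$, define
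\begin{equation}\label{eq:step}
\Phi_i(\lambda)=\min_{r\in\mcg}\ \bigl[\max\{\lambda,g(r)\}+z_i(r)\bigr],
\end{equation}
and let $r_i(\lambda)$ be the largest minimizer.

The subroutine $\textsc{Test}(i,\lambda,x,n)$ follows $\pi_{r_i(\lambda)}$ for at most $n$ steps. Its \emph{allowance} is $\Phi_i(\lambda)$, and its \emph{excess} is the sum of $c_t-\Phi_i(\lambda)$ over its steps so far. It stops and \emph{rejects} as soon as the excess is larger than $x$.

Algorithm~\ref{alg} keeps a floor $\ell$, which is the last rejected level, and a ceiling $u$ inherited from the previous epoch. Each epoch builds a finer ladder of levels above the floor. It descends from the ceiling until a test rejects or the floor is reached. It then climbs one rung after each rejection.

\begin{algorithm}[ht]
\caption{Radius-Free Robust Policy}\label{alg}
\textbf{Input}: $B$, tables $Q_r$ for $r\in\mcg$\qquad\textbf{Initialization}: $\ell=u=0$
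\begin{algorithmic}[1]
\FOR{$i=I,I-1,\dots,0$}
\STATE Let $\lambda_0=\ell$ and $\lambda_{h+1}=\Phi_i(\lambda_h)$ for $h\ge0$
\STATE $m\leftarrow\max\{h:\lambda_h\le u\}$, \ $k\leftarrow0$
\FOR{$j=1,\dots,m$ (descent)}
\STATE $D_j\leftarrow u+\zeta_i-\lambda_{m-j+1}$
\STATE Run $\textsc{Test}(i,\lambda_{m-j},jx_i,\lceil6jx_i/D_j\rceil)$
\STATE If it rejects: $\ell\leftarrow\lambda_{m-j}$, \ $k\leftarrow m-j+1$, and end the descent
\ENDFOR
\WHILE{this loop has used $n<n_i$ time steps (ascent)}
\STATE Run $\textsc{Test}(i,\lambda_k,x_i,n_i-n)$
\STATE If it rejects: $\ell\leftarrow\lambda_k$, \ $k\leftarrow k+1$
\ENDWHILE
\STATE $u\leftarrow\lambda_{k+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Nature can force many rejections, and each one costs about $x_i$ or more. The algorithm makes nature pay for them in advance. A rung below the ceiling is climbed only if costs stayed low there during the descent. A rung far above the ceiling is climbed only if costs stayed far below it during the previous ascent. These savings cover all but four tests per epoch.

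\subsection{Regret Bound of the Radius-Free Policy}

\begin{theorem}[Regret at All Radii]\label{thm:upper}
For every MDP, every $B\in[\sqrt H,H]$ and all tables satisfying \eqref{eq:tables}, the policy $\pi$ of Algorithm~\ref{alg} satisfies
\[
\Reg_\pi(R)\le10^4\Bigl(B+\frac{HL_R}B\Bigr)\qquad\text{for all }R\in[0,1].
\]
\end{theorem}

The tables can be learned without a model. Suppose the nominal behavior chain is uniformly ergodic, with mixing time $t_{\rm mix}$ and least stationary state-action probability $\mu_{\min}>0$. Theorem~3 of \citet{wz21} states that robust Q-learning is $\epsilon$-accurate with high probability after $\tilde{\mathcal O}\bigl((H^5\epsilon^{-2}+Ht_{\rm mix})/\mu_{\min}\bigr)$ transitions. By a union bound, $\lceil B\rceil+1$ copies run on one such trajectory give \eqref{eq:tables} with high probability.

\begin{remark}\label{rem:other}
Theorem~\ref{thm:upper} also holds for total variation balls. For either model, $L_r$ may be replaced, in the algorithm and the bound, by any positive nonincreasing upper bound on $\spn(V^*_r)$. KL balls behave differently: for any fixed radii $0\le R_0<R_1\le\log2$, there is an MDP in which every policy has regret $\Omega(H)$ at one of the two. See Appendix~\ref{app:other}.
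\end{remark}

\section{The Price of an Unknown Radius}

Suppose first that $R$ is known to lie in an interval. The \emph{minimax regret} over the interval is the supremum over MDPs of $\inf_\pi\sup_R\Reg_\pi(R)$.

\begin{theorem}[Minimax Regret]\label{thm:interval}
Let $R_0\le1/2$, $R_0<R_1\le1$ and $\omega=1-L_{R_1}/L_{R_0}$. The minimax regret over $[R_0,R_1]$ is
\[
\Theta\Bigl(\min\bigl\{\omega H,\ \sqrt{HL_{R_0}}\bigr\}\Bigr).
\]
Over Markov policies it is $\Theta(\omega H)$, and over $K$-state controllers it is $\Omega(H\min\{\omega,1/K\})$. All constants are universal.
\end{theorem}

Thus training for the largest candidate radius is order-optimal among Markov policies. With history, knowing $L_R$ within a factor of two is no better, in order, than knowing only an upper bound on it.

More generally, the guarantee may vary with the radius. Call $f:[0,1]\to[0,\infty)$ \emph{attainable} if every MDP with discount factor $\gamma$ has a policy with $\Reg_\pi(R)\le f(R)$ for all $R$. We assume no monotonicity or regularity of $f$. Define
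\[
f_B(R)=\min\{H,\ B+HL_R/B\}.
\]

\begin{theorem}[Frontier of Attainable Guarantees]\label{thm:frontier}
(1) The function $10^4f_B$ is attainable for every $B\in[\sqrt H,H]$.

(2) There is a universal $c_1>0$ with the following property. For every attainable $f$, there are $B\in[\sqrt H,H]$ and an interval $J$ of length at most $1/B$ such that
\[
f(R)\ge c_1f_B(R)\qquad\text{for all }R\in[0,1/2]\setminus J.
\]
\end{theorem}

Some exception is unavoidable, since the guess $\pi^*_R$ has zero regret at $R$. Apart from one such guess, a user's only freedom is the choice of $B$. In particular, the rate $\sqrt{HL_R}$ is attainable around each radius separately, but not at all radii together.

\section{Conclusion}

The known radius in \citet{wz21} can be removed at a price sublinear in the horizon, provided that the radius is known to be much larger than $1-\gamma$ and the policy uses its history. We determined this price, and its tradeoff across radii, up to universal constants. \textbf{Limitations:} The constants are large and have not been optimized, so the results identify rates and do not establish practical performance. The converse in Theorem~\ref{thm:frontier} covers radii up to $1/2$. We do not claim that the dependence on $K$ in Theorem~\ref{thm:interval} is tight.

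\begin{thebibliography}{99}
\bibitem[Ajay et~al.(2022)]{ajay} A.~Ajay, A.~Gupta, D.~Ghosh, S.~Levine and P.~Agrawal. Distributionally adaptive meta reinforcement learning. \emph{NeurIPS}, 2022.
\bibitem[Bernstein et~al.(2014)]{bernstein} A.~Bernstein, S.~Mannor and N.~Shimkin. Opportunistic approachability and generalized no-regret problems. \emph{Mathematics of Operations Research}, 2014.
\bibitem[Bubeck et~al.(2013)]{bubeck} S.~Bubeck, V.~Perchet and P.~Rigollet. Bounded regret in stochastic multi-armed bandits. \emph{COLT}, 2013.
\bibitem[Engelen et~al.(2026)]{engelen} K.~Engelen, S.~Junges, G.~A. P\'erez and M.~Suilen. Adaptive policy portfolios for robust Markov decision processes. arXiv:2608.17929, 2026.
\bibitem[Hadiji(2019)]{hadiji} H.~Hadiji. Polynomial cost of adaptation for $\mathcal X$-armed bandits. \emph{NeurIPS}, 2019.
\bibitem[Iyengar(2005)]{iyengar} G.~Iyengar. Robust dynamic programming. \emph{Mathematics of Operations Research}, 2005.
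\bibitem[Jiao and Li(2026)]{jiao} Y.~Jiao and G.~Li. Provably efficient Q-learning for robust reinforcement learning. arXiv:2610.35656, 2026.
\bibitem[Kleinberg and Leighton(2003)]{kleinberg} R.~Kleinberg and T.~Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. \emph{FOCS}, 2003.
\bibitem[Lattimore(2015)]{lattimore} T.~Lattimore. The Pareto regret frontier for bandits. \emph{NeurIPS}, 2015.
\bibitem[Leighton and Rivest(1986)]{leighton} F.~T. Leighton and R.~L. Rivest. Estimating a probability using finite memory. \emph{IEEE Transactions on Information Theory}, 1986.
\bibitem[Lim et~al.(2013)]{lim} S.~H. Lim, H.~Xu and S.~Mannor. Reinforcement learning in robust Markov decision processes. \emph{NeurIPS}, 2013.
\bibitem[Mandal et~al.(2025)]{mandal} S.~Mandal, Y.~Murthy and R.~Srikant. Finite-time convergence of single-trajectory chi-square robust Q-learning with linear function approximation. arXiv:2510.01721, 2025.
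\bibitem[Marinov and Zimmert(2021)]{marinov} T.~V. Marinov and J.~Zimmert. The Pareto frontier of model selection for general contextual bandits. \emph{NeurIPS}, 2021.
\bibitem[Nilim and El~Ghaoui(2005)]{nilim} A.~Nilim and L.~El~Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. \emph{Operations Research}, 2005.
\bibitem[Rathnam et~al.(2023)]{rathnam} S.~Rathnam, S.~Parbhoo, W.~Pan, S.~Murphy and F.~Doshi-Velez. The unintended consequences of discount regularization: Improving regularization in certainty equivalence reinforcement learning. \emph{ICML}, 2023.
\bibitem[Shi et~al.(2023)]{shi} L.~Shi, G.~Li, Y.~Wei, Y.~Chen, M.~Geist and Y.~Chi. The curious price of distributional robustness in reinforcement learning with a generative model. \emph{NeurIPS}, 2023.
\bibitem[Wang and Zou(2021)]{wz21} Y.~Wang and S.~Zou. Online robust reinforcement learning with model uncertainty. \emph{NeurIPS}, 2021. arXiv:2109.14523.
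\bibitem[Wang and Zou(2022)]{wz22} Y.~Wang and S.~Zou. Policy gradient method for robust reinforcement learning. \emph{ICML}, 2022.
\end{thebibliography}

\newpage
\appendix
\noindent{\Large\textbf{Supplementary Materials}}

\section{Proof of Lemma \ref{lem:basic}: Structure of the Robust Value Function}

(1) Let $\kappa=\gamma RH\max W$, so that $\gamma R\max W=(1-\gamma)\kappa$. Substituting $W+\kappa$ into the right side of the second equation in \eqref{eq:bellman} gives $c(s,a)+\beta_R(p^a_s)^\top W+\kappa$. Its minimum over $a$ is $W(s)+\kappa$, so $V^*_R=W+\kappa$ by uniqueness. The remaining claims follow from $0\le W\le L_R$ and $1+\gamma RH=H(1-\beta_R)$.

(2) The first inequality holds because the sets are nested. Let $\mathbf T_R$ be the robust Bellman operator on value functions, and let $V=V^*_{R'}$. Then $V=\mathbf T_{R'}V\le\mathbf T_RV+\gamma(R'-R)\spn(V)$. The operator $\mathbf T_R$ is a monotone contraction, and $\mathbf T_R(V+b)=\mathbf T_RV+\gamma b$ for constants $b$. Iterating the inequality proves the claim. \qed

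\section{Proof of Theorem \ref{thm:lower}: Lower Bound}

\subsection{Parameters and Values}

Write $L=L_{R_0}$ and $R_1=R_0+d/(\gamma L)$. Since $\beta_{R_0}\ge1/4$, we have $L\ge4/3$ and $R_1-R_0\le2d/L\le3/16$. Also $1-\beta_{R_1}=(1+d)/L$. We use the MDP of Section~\ref{sec:lower} with $\eta=1/(4L)\le3/16$, started at $\bad$.

For a radius $r$, put
\[
\xi_r=\frac{\beta_r\eta}{1-\beta_r},\qquad \psi_r=\frac{1+\xi_r}{1+2\xi_r}.
\]
Note that $\psi_r$ increases with $r$. In the nominal MDP with discount factor $\beta_r$, the value $W$ of any stationary policy satisfies $W(\good)=W(\bad)\,\xi_r/(1+\xi_r)$. Hence $(1-\beta_r)W(\bad)$ equals $\psi_r$ if the policy repairs, and $\bar c$ if it waits. By Lemma~\ref{lem:basic}, the state $\bad$ maximizes $V^*_r$, and
\begin{equation}\label{eq:value}
V^*_r(\bad)=H\min\{\psi_r,\bar c\}.
\end{equation}

Choose $\bar c=(\psi_{R_0}+\psi_{R_1})/2$, and let $\Delta=(\psi_{R_1}-\psi_{R_0})/2$. We have $\xi_{R_0}=\beta_{R_0}/4\in[1/16,1/4]$ and $\xi_{R_1}\le\xi_{R_0}/(1+d)$. Therefore
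\[
2\Delta=\frac{\xi_{R_0}-\xi_{R_1}}{(1+2\xi_{R_0})(1+2\xi_{R_1})}\ge\frac d{18}\cdot\frac49,\qquad\text{so}\qquad\Delta\ge\frac d{81}.
\]

For $j\in\{0,1\}$, let $\mathsf P_j$ be the kernel that moves to $\bad$ with probability $R_j$ and otherwise follows the nominal kernel. It attains the worst case in \eqref{eq:bellman} at radius $R_j$. By telescoping, the cost of any policy under $\mathsf P_j$ exceeds $V^*_{R_j}(\bad)$ by
\[
\mE_j\sum_t\gamma^t\bigl(Q^*_{R_j}(s_t,a_t)-V^*_{R_j}(s_t)\bigr).
\]
Each difference in this sum is nonnegative. At $R_0$, the difference for waiting is $\bar c-\psi_{R_0}=\Delta$. At $R_1$, by Lemma~\ref{lem:basic}(1), the difference for repairing is
\[
1-\bar c-\bar c\,\frac{\xi_{R_1}}{1+\xi_{R_1}}=1-\frac{\bar c}{\psi_{R_1}}\ge\Delta .
\]

Let $N^{\rm wait}_j$, $N^{\rm rep}_j$ and $N^{\rm good}_j$ be the expected discounted numbers of steps spent waiting at $\bad$, repairing at $\bad$, and at $\good$, under $\mathsf P_j$. They sum to $H$. For every $R\ge R_1$, the kernel $\mathsf P_1$ is feasible, and $V^*_R(\bad)=V^*_{R_1}(\bad)$ by \eqref{eq:value}. Hence
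\begin{equation}\label{eq:two}
\Reg_\pi(R_0)\ge\Delta N^{\rm wait}_0,\qquad \Reg_\pi(R)\ge\Delta N^{\rm rep}_1\quad\text{for all }R\ge R_1.
\end{equation}

Under $\mathsf P_j$, a repair succeeds with probability $e_j=(1-R_j)\eta$, and a good machine breaks with probability $v_j=e_j+R_j\ge e_j$. The balance equation $N^{\rm good}_j=\gamma e_jN^{\rm rep}_j+\gamma(1-v_j)N^{\rm good}_j$ gives
\begin{equation}\label{eq:flow}
N^{\rm good}_j\le N^{\rm rep}_j.
\end{equation}

\subsection{General Policies}

The Bernoulli divergence satisfies $\mathrm{kl}(v\|v')\le(v-v')^2/(v'(1-v'))$. We have
\[
v_0\in[\eta,19/32],\quad |v_1-v_0|\le2d/L,\qquad e_0\in[\eta/2,3/16],\quad |e_1-e_0|\le2d\eta/L.
\]
So $\mathrm{kl}(v_1\|v_0)$ and $\mathrm{kl}(e_1\|e_0)$ are both at most $40d^2/L$. Waiting has the same transition law under the two kernels.

Let $\tau$ be an independent time with $\Pr(\tau=t)=(1-\gamma)\gamma^t$. Let $\mathbb P_j$ be the law of $(\tau,s_0,a_0,\dots,s_\tau,a_\tau)$ under $\mathsf P_j$. The chain rule and \eqref{eq:flow} give
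\[
\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac{40d^2}L\bigl(N^{\rm rep}_1+N^{\rm good}_1\bigr)\le\frac{80d^2}LN^{\rm rep}_1.
\]
Let $E$ be the event that the agent waits at $\bad$ at time $\tau$. Then $\mathbb P_j(E)=N^{\rm wait}_j/H$.

Suppose $N^{\rm rep}_1\le\min\{H/8,L/(640d^2)\}$. Then $\mathbb P_1(E)\ge3/4$ by \eqref{eq:flow}, and the divergence is at most $1/8$. Pinsker's inequality gives $\mathbb P_0(E)\ge1/2$. By \eqref{eq:two}, $\Reg_\pi(R_0)\ge dH/162$. In the opposite case, \eqref{eq:two} gives $\Reg_\pi(R)\ge\min\{dH,L/d\}/(81\cdot640)$. This proves part (1).

\subsection{Markov Policies and Finite Controllers}

By \eqref{eq:two}, it suffices to show that $N^{\rm wait}_0+N^{\rm rep}_1\ge H/4$.

Under $\mathsf P_j$, the probability $h_t$ of being at $\good$ satisfies $h_0=0$ and $h_{t+1}\le(1-h_t)e_j+h_t(1-v_j)$. Since $e_j\le v_j$ and $e_j+v_j\le1$, induction gives $h_t\le1/2$. Given that the state at time $t$ is $\bad$, a Markov policy repairs with the same probability under both kernels. Thus $N^{\rm wait}_0+N^{\rm rep}_1\ge H/2$.

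For a $K$-state controller, consider the chain of reachable (state, memory) pairs, restarted at its initial pair with probability $1-\gamma$ at each step. It is irreducible, has at most $2K$ states, and its stationary law is the normalized discounted occupancy. The bounds above give
\[
1\le\frac{v_1}{v_0}\le1+8d,\qquad 1\le\frac{1-e_1}{1-e_0}\le1+d,\qquad 1\ge\frac{e_1}{e_0}=\frac{1-v_1}{1-v_0}=\frac{1-R_1}{1-R_0}\ge1-3d.
\]
So corresponding transition probabilities of the two chains are within a factor $\exp(8d)$.

The Markov chain tree theorem \citep{leighton} states that the stationary probability of a state is proportional to the sum, over spanning trees directed toward it, of the product of the transition probabilities on the edges. The two stationary laws are therefore within a factor $\exp(32Kd)\le2$. Hence $N^{\rm wait}_0\ge N^{\rm wait}_1/2$. Finally, $N^{\rm wait}_1+N^{\rm rep}_1\ge H/2$ by \eqref{eq:flow}, which gives the claim. \qed

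\section{Proof of Theorem \ref{thm:upper}: Regret of the Radius-Free Policy}

Until the last step, fix $R\in\mcg$, an initial state, and a nature of radius $R$. Write $y=y(R)$. By \eqref{eq:tables},
\begin{equation}\label{eq:g}
(1-\gamma)\max V^*_r+2\epsilon\le g(r)\le(1-\gamma)\max V^*_r+4\epsilon\le5.
\end{equation}
The choice of $I$ gives $2^I\le2\sqrt{H/B}\le2H^{1/4}$. Hence $x_i\ge1$ for all $i$, and $n_i\le40\cdot8^{-i}H$ for $i\ge1$. For $i<I$, we have $\zeta_i=4^iB/H$, so
\begin{equation}\label{eq:param}
x_i/\zeta_i=2\cdot8^{-i}H,\qquad n_{i+1}\zeta_i\ge2x_i.
\end{equation}

\subsection{The Ladder and a Single Test}

\begin{lemma}\label{lem:ladder}
(1) $\Phi_i$ is nondecreasing, and $\Phi_i(\lambda)-\lambda$ is nonincreasing and lies in $[\zeta_i,6]$.

(2) If $\lambda\ge g(R)$, then $\Phi_i(\lambda)\le\lambda+4^iy$ and $r_i(\lambda)\ge R$.

(3) If $i<I$, then $\Phi_{i+1}(\Phi_{i+1}(\lambda))\le\lambda+8(\Phi_i(\lambda)-\lambda)$.
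\end{lemma}
\begin{proof}
Part (1) follows from \eqref{eq:step}, \eqref{eq:g} and the identity
\[
\Phi_i(\lambda)-\lambda=\min_r\,[(g(r)-\lambda)_++z_i(r)].
\]
In part (2), the objective in \eqref{eq:step} equals $\lambda+z_i(R)$ at $r=R$. Since $z_i$ is nonincreasing, it is at least this large at every $r<R$. For part (3), $z_{i+1}\le4z_i$ gives $\Phi_{i+1}(\lambda)-\lambda\le4(\Phi_i(\lambda)-\lambda)$. By part (1), the second step of $\Phi_{i+1}$ is no longer than the first.
\end{proof}

\begin{lemma}\label{lem:test}
A test in epoch $i$ with level $\lambda\ge g(R)$ and threshold $jx_i$ rejects with probability at most $2\exp(-j2^{i+1})$, conditionally on the history at its start.
\end{lemma}
\begin{proof}
Let $r=r_i(\lambda)$ and $b=z_i(r)$. Then $r\ge R$ and $\Phi_i(\lambda)\ge g(r)+b$. If $\Phi_i(\lambda)\ge1$, the test never rejects. We may therefore assume that $0\le g(r)<1$ and $b=4^iy(r)<1$.

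Let $V=V^*_r$, and let $\mE_t$ denote expectation given the history up to $(s_t,a_t)$. Nature's choice lies in $\mathcal P^{a_t}_{s_t}(r)$, and $a_t$ is greedy for $Q_r$. Thus
\[
c_t+\gamma\mE_tV(s_{t+1})\le Q^*_r(s_t,a_t)\le V(s_t)+2\epsilon.
\]
By \eqref{eq:g}, this gives $\mE_tV(s_{t+1})\le V(s_t)+g(r)-c_t$.

Put $\theta=b/L_r$ and $F=1+\theta(V-\min V)$. Then $1\le F\le1+b$ by Lemma~\ref{lem:basic}, and
\begin{align*}
\mE_tF(s_{t+1})&\le F(s_t)+\theta(g(r)-c_t)\le F(s_t)\exp\Bigl(\frac{\theta(g(r)-c_t)}{F(s_t)}\Bigr)\\
&\le F(s_t)\exp\bigl(\theta(g(r)+b-c_t)\bigr).
\end{align*}
The last step uses $|g(r)-c_t|\le1$ and $0\le1-1/F\le b$.

Let $Z_t$ be the excess of the test before time $t$. We have shown that $F(s_t)\exp(\theta Z_t)$, stopped at the end of the test, is a nonnegative supermartingale. It starts at a value of at most $2$. By the maximal inequality, the rejection probability is at most $2\exp(-\theta jx_i)$. Finally, $\theta\ge4^i/B$, so $\theta x_i\ge2^{i+1}$.
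\end{proof}

\subsection{Length of an Epoch}

The floor never decreases. During the ascent of epoch $i$, the current level $\lambda_k$ is either $\ell$ or $\Phi_i(\ell)$. Every allowance in that ascent is at most the ceiling set at its end. Consequently, at the start of an epoch $i<I$,
\begin{equation}\label{eq:ceiling}
\ell\le u\le\Phi_{i+1}(\Phi_{i+1}(\ell))\le\lambda+8(\Phi_i(\lambda)-\lambda)\qquad\text{for every }\lambda\ge\ell,
\end{equation}
where the last step uses Lemma~\ref{lem:ladder}(1) and (3). Epoch $I$ has $m=0$ and allowance at least $\zeta_I=1$. It therefore consists of one test, which does not reject.

\begin{lemma}\label{lem:length}
Each epoch $i\ge1$ lasts at most $1000\cdot8^{-i}H$ steps.
\end{lemma}
\begin{proof}
The ascent takes at most $40\cdot8^{-i}H$ steps. Suppose that there is a descent, so that $i<I$ and $m\ge1$. Applying \eqref{eq:ceiling} at $\lambda_h$ gives $u-\lambda_{h+1}\le\frac78(u-\lambda_h)$. Since $u-\lambda_{m-1}\ge\zeta_i$ and $D_1\ge\zeta_i$, it follows that
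\[
D_j\ge(8/7)^{j-2}\zeta_i\qquad(1\le j\le m).
\]
Also $m\zeta_i\le u-\ell\le12$ by Lemma~\ref{lem:ladder}(1). Using $\sum_{j\ge1}j(7/8)^{j-2}<74$, $x_i\ge1$ and \eqref{eq:param}, the descent takes at most
\[
m+\sum_{j=1}^m\frac{6jx_i}{D_j}\le(12+6\cdot74)\frac{x_i}{\zeta_i}=912\cdot8^{-i}H
\]
steps.
\end{proof}

\subsection{Cost Along a Trajectory}

Let $\Lambda$ be the larger of $g(R)$ and the supremum of the floor over the whole trajectory. It is finite, because no test at a level above $1$ rejects.

\begin{lemma}\label{lem:path}
On every trajectory and for every $T\ge1$,
\[
\sum_{t<T}c_t\le T(\Lambda+9y)+9000Hy+32B.
\]
\end{lemma}
\begin{proof}
Put $\Lambda_i=\Lambda+9\cdot4^iy$. At the start of an epoch $i<I$, apply \eqref{eq:ceiling} at $\lambda=\Lambda$. With Lemma~\ref{lem:ladder}(2) and $\zeta_i\le4^iy$, this gives
\begin{equation}\label{eq:top}
u+\zeta_i\le\Lambda_i.
\end{equation}
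Allowances in the descent are at most $u$. Allowances in the ascent are at most $\Phi_i(\Phi_i(\Lambda))\le\Lambda_i$. Define the \emph{saving} of a step in epoch $i$ as $\Lambda_i$ minus its allowance. All savings are thus nonnegative.

Let $i(t)$ be the epoch of step $t$, and truncate the trajectory at time $T$. Then
\begin{equation}\label{eq:account}
\sum_{t<T}c_t=\sum_{t<T}\Lambda_{i(t)}+(\text{total excess of the tests})-(\text{total saving}).
\end{equation}
A test with threshold $x\ge1$ has excess at most $x+1\le2x$. We charge the tests of an epoch $i<I$ to earlier savings. Below, $u$ is the ceiling at the start of this epoch.

\emph{Tests below the ceiling.} Suppose the $j$th descent test runs to its end without rejecting. By \eqref{eq:top}, each of its steps saves at least $D_j$. Its total saving is therefore at least
\[
6jx_i\ge2(j+1)x_i+2x_i.
\]
This covers the $(j+1)$st descent test and the ascent test at level $\lambda_{m-j}$. The ascent visits a level $\lambda_k$ with $k<m$ only if the descent test at that level ended without rejecting. So all these ascent tests are covered, as are all descent tests except the first.

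\emph{Tests above the ceiling.} Suppose that $N\ge1$ ascent tests with index $k\ge m+3$ have started. The ascent begins at an index of at most $m$, so the test at level $\lambda_{m+1+N}$ has rejected. Hence
\[
\Lambda\ge\lambda_{m+1+N}\ge u+N\zeta_i.
\]
The ascent of epoch $i+1$ took $n_{i+1}$ steps, each with allowance at most $u$. By \eqref{eq:param}, it saved at least $n_{i+1}N\zeta_i\ge2Nx_i$. This covers the $N$ tests.

No saving is used twice, and each is earned before the tests that it covers begin. In each epoch, including epoch $I$, at most four tests remain: the first descent test and the ascent tests with indices $m$, $m+1$ and $m+2$. Their total excess is at most $\sum_i8x_i\le32B$. By Lemma~\ref{lem:length},
\[
\sum_{t<T}\Lambda_{i(t)}\le T(\Lambda+9y)+9y\sum_{i\ge1}4^i\cdot1000\cdot8^{-i}H\le T(\Lambda+9y)+9000Hy.
\]
Substituting these bounds into \eqref{eq:account} proves the lemma.
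\end{proof}

\subsection{False Rejections}

\begin{lemma}\label{lem:false}
$\mE\Lambda\le g(R)+6y$.
\end{lemma}
\begin{proof}
The quantity $M=\max\{g(R),\ell\}$ starts at $g(R)$ and increases to $\Lambda$. It can change only when a test with level at least $g(R)$ rejects. Call such a rejection \emph{false}, and put $q_i=\exp(-2^{i+1})<1/7$.

The descent of epoch $i$ has at most one rejection. By Lemma~\ref{lem:test}, it has a false one with probability at most $\sum_{j\ge1}2q_i^j\le3q_i$. The new floor is then at most $u$. By \eqref{eq:ceiling} at $\lambda=M$ and Lemma~\ref{lem:ladder}(2), $M$ increases by at most $8\cdot4^iy$.

In the ascent, a new test begins only after a rejection. So $j$ false rejections require the first $j$ tests with level at least $g(R)$ all to reject. This has probability at most $(2q_i)^j$. The expected number of false rejections is thus at most $2q_i/(1-2q_i)\le3q_i$. The tested level is at most $\Phi_i(M)$, so each one increases $M$ by at most $4^iy$.

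Altogether, $\mE\Lambda-g(R)\le27y\sum_{i\ge0}4^i\exp(-2^{i+1})\le6y$.
\end{proof}

\subsection{Regret Bound}

Lemmas~\ref{lem:path} and \ref{lem:false}, together with $B\le Hy$, give
\[
\mE\sum_{t<T}c_t\le T(g(R)+15y)+9032Hy.
\]
Average this over $T\ge1$ with weights $(1-\gamma)\gamma^{T-1}$, under which $T$ has mean $H$. The left side becomes the expected discounted cost. Since nature was arbitrary, $V^\pi_R(s)\le Hg(R)+9047Hy$. By \eqref{eq:g} and Lemma~\ref{lem:basic}(1),
\[
Hg(R)\le V^*_R(s)+L_R+4B\le V^*_R(s)+5Hy.
\]
Hence $\Reg_\pi(R)\le9052Hy(R)$ for every $R\in\mcg$.

For a general $R$, let $R'\in\mcg$ satisfy $R\le R'\le R+1/B$. Then $V^\pi_R\le V^\pi_{R'}$ and $y(R')\le y(R)$. By Lemma~\ref{lem:basic}(2), $V^*_{R'}\le V^*_R+HL_R/B$. So $\Reg_\pi(R)\le9053Hy(R)$, and $Hy(R)=B+HL_R/B$. \qed

\section{Proofs of Theorems \ref{thm:interval} and \ref{thm:frontier}: Matching Bounds}

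\subsection{Minimax Regret}

Write $L=L_{R_0}$, and note that $\omega=\gamma(R_1-R_0)L_{R_1}$. By Lemma~\ref{lem:basic}, the stationary policy $\pi^*_{R_1}$ has regret at most $\omega H$ on $[R_0,R_1]$. Theorem~\ref{thm:upper}, with exact tables and $B=\sqrt{HL}$, gives regret at most $2\cdot10^4\sqrt{HL}$ there.

If $d\le\omega$, then $R_0+d/(\gamma L)\le R_1$, so Theorem~\ref{thm:lower} applies with $R=R_1$. For general policies, take $d=\frac18\min\{\omega,\sqrt{L/H}\}$. Then $dH\le L/d$, so one of the two regrets is at least $c_0dH$. For Markov policies take $d=\omega/8$, and for $K$-state controllers take $d=\min\{\omega/8,1/(50K)\}$. \qed

\subsection{The Frontier}

Part (1) follows from Theorem~\ref{thm:upper} and $\Reg_\pi\le H$. For part (2), we may replace $f$ by $\min\{f,H\}$. Define
\[
B=\inf_{R\in[0,1]}\max\bigl\{f(R),\sqrt{HL_R}\bigr\}\in[\sqrt H,H].
\]
Choose $R_*$ with $f(R_*)\le2B$ and $L_{R_*}\le4B^2/H$. Put $A=24/c_0$. Let $R_0\le1/2$ and $L=L_{R_0}$.

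\emph{Case 1: $\sqrt{HL}\ge AB$.} Then $H\ge AB$ and $L\ge\frac98L_{R_*}$. The latter implies $R_*\ge R_0+d/(\gamma L)$ for every $d\le1/8$. Take $d=\min\{1/8,\ c_0L/(3B)\}$. Then
\[
c_0L/d\ge3B,\qquad c_0dH\ge\min\{c_0A/8,\ c_0^2A^2/3\}\,B\ge3B.
\]
Apply Theorem~\ref{thm:lower}(1), with $R=R_*$, to a policy that attains $f$. The second alternative would give $f(R_*)\ge3B$, which is false. Therefore
\[
f(R_0)\ge c_0dH=\min\Bigl\{\frac{c_0H}8,\ \frac{c_0^2HL}{3B}\Bigr\}\ge\frac{c_0^2}6f_B(R_0),
\]
where the last step uses $HL/B\ge B$.

\emph{Case 2: $\sqrt{HL}<AB$.} Then $f_B(R_0)\le(1+A^2)B$. Call a radius in $[0,1/2]$ \emph{exceptional} if $f$ is smaller than $c_0B/8$ there. Unless $R_0$ is exceptional,
\[
f(R_0)\ge\frac{c_0}{8(1+A^2)}f_B(R_0).
\]

It remains to confine the exceptional radii. Let $R_0<R_1$ both be exceptional, and again write $L=L_{R_0}$. Since $f(R_0)<B$, the definition of $B$ gives $\sqrt{HL}\ge B$. Take $d=\frac18\sqrt{L/H}$. Both bounds in Theorem~\ref{thm:lower}(1) then equal $c_0\sqrt{HL}/8\ge c_0B/8$. If $R_1\ge R_0+d/(\gamma L)$, one of the two radii would not be exceptional. Hence
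\[
R_1-R_0<\frac d{\gamma L}\le\frac1{4\sqrt{HL}}\le\frac1{4B}.
\]
All exceptional radii therefore lie in one interval of length at most $1/B$. \qed

\section{Proof of Remark \ref{rem:other}: Other Uncertainty Sets}\label{app:other}

Besides the robust Bellman equation, the proof of Theorem~\ref{thm:upper} uses three facts. The sets are nested, $L_r$ is a positive nonincreasing bound on $\spn(V^*_r)$, and Lemma~\ref{lem:basic}(2) holds. This justifies replacing $L_r$ by any other such bound.

\textbf{Total Variation.} These balls are nested, and the ball of radius $R$ contains $\mathcal P^a_s(R)$. Its optimal robust value $V$ thus satisfies
\[
\min V\ge\gamma R\max V+\gamma(1-R)\min V,\qquad \max V\le1+\gamma\max V.
\]
Subtracting gives $\spn(V)\le1+\beta_R\spn(V)$, so $\spn(V)\le L_R$. Every point of the ball of radius $R'$ is within total variation $R'-R$ of the ball of radius $R$. Hence $\mathbf T_{R'}V\le\mathbf T_RV+\gamma(R'-R)\spn(V)$ for every $V$, and Lemma~\ref{lem:basic}(2) follows as before.

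\textbf{KL Divergence.} Consider the balls $\{q:\mathrm{KL}(q\|p^a_s)\le R\}$, which cannot alter a deterministic transition. For $j\in\{0,1\}$, let $w_j$ be the largest $w$ with $\mathrm{kl}(w\|1/2)\le R_j$, so that $w_0<w_1$. The initial state has two actions, both of cost $0$. The first leads with equal probabilities to absorbing states with costs $0$ and $1$. The second leads to an absorbing state with cost $(w_0+w_1)/2$. A policy that takes the first action with probability $\alpha$ has
\[
\Reg_\pi(R_0)\ge(1-\alpha)\gamma H\frac{w_1-w_0}2,\qquad \Reg_\pi(R_1)\ge\alpha\gamma H\frac{w_1-w_0}2.
\]
One of these is at least $\gamma H(w_1-w_0)/4$. \qed

\end{document}
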